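# Sharp Conditioning of Column-Permuted Walsh–Hadamard Subproblems with Applications to Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solver TVAL3 of Li, Yin, Jiang and Zhang splits an augmented Lagrangian into an easy block and a hard quadratic block with Hessian $H=\beta D^TD+\mu A^TA$. We determine how hard the second block is when $A$ consists of any $m$ nonconstant Walsh–Hadamard rows with uniformly permuted columns. For square, periodic, mean-zero images with $n$ pixels, the measurements raise the smallest eigenvalue by
$$\frac mn\left(\frac1\mu+\frac{\log(n/m)}{4\pi\beta}\right)^{-1}.$$
The expected relative error in this formula tends to zero as $m$ and $n/m$ grow, uniformly in the rows and in both penalty parameters. For fixed penalties we obtain the asymptotic condition number, with its constant, throughout the range $1\le m=o(n)$. We also show that, with any prescribed probability below one, a Fourier preconditioner reduces the condition number to $O(1+(\mu/\beta)\log(2n/m))$. The proofs rest on a subspace embedding theorem, free of logarithmic losses, for projections with constant diagonal.

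## 1 Introduction

### 1.1 A Class of Quadratic Subproblems

This paper concerns minimization problems of the form
$$\min_x\ \tfrac12x^THx-c^Tx,\qquad H=\beta D^TD+\mu A^TA,\quad \beta,\mu>0. \tag{1}$$
Here $x\in\mathbb R^n$ is an $N\times N$ image, $D$ is the discrete gradient with periodic boundary conditions, and $A\in\mathbb R^{m\times n}$ has orthonormal rows.

Each term of $H$ is badly conditioned. The nonzero eigenvalues of the Laplacian $L=D^TD$ range from order $1/n$ to $8$, and $A^TA$ has rank $m$. The difficulty of (1) thus depends on how the null space of $A$ is placed relative to the smooth images.

### 1.2 An Example: The Hard Block of TVAL3

To minimize total variation (TV) subject to $Ax=b$, Li, Yin, Jiang and Zhang [12] work with the augmented Lagrangian
$$\phi(x,y)=\sum_i\Big(\|y_i\|-\nu_i^T(D_ix-y_i)+\frac\beta2\|D_ix-y_i\|^2\Big)+\frac\mu2\|Ax-b-\lambda/\mu\|^2 .$$
Minimizing in $y$ is a shrinkage, while minimizing in $x$ is problem (1). They call this imbalance a *structure of uneven complexity*. Their solver avoids solving (1) and takes a gradient step in $x$ instead. Its Barzilai–Borwein trial step is computed with $y$ frozen, so it is the reciprocal of a Rayleigh quotient of $H$.

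Their large synthetic experiments use a partial Walsh–Hadamard matrix with permuted columns, and the penalties are tuned by trial. The imbalance itself is not quantified. We therefore ask:

> *For these matrices, how hard is the hard block as a function of $m$, $n$, $\beta$ and $\mu$, and does the choice of rows matter?*

### 1.3 A Short Survey of Related Work

The theory of TV compressive sensing has concentrated on recovery guarantees; see Needell and Ward [14] and, for Walsh sampling, Adcock, Dexter and Xu [1]. These results do not identify the spectrum of $H$. Circulant preconditioners for subproblems like (1) are used in practice, for example by Ramani and Fessler [15].

The closest work on our main question is by Hinrichs, Krieg, Novak, Prochno and Ullrich [10]. In the limit $\mu\to\infty$, our question concerns a section of an ellipsoid whose semi-axes decay like $j^{-1/2}$. They bound the radii of Gaussian sections up to constant factors and identify this decay as the borderline case. We obtain the leading constant, for structured measurements and for all $\mu$. Our formula also resembles the capacity term in the "crushed ice" problem of Rauch and Taylor [16], although their constraints are local and each of ours involves every pixel.

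Standard analyses of fast sensing matrices rely on random rows; see Do, Gan, Nguyen and Tran [7] and Tropp [18]. The subsampled randomized Hadamard transform embeds a $d$-dimensional subspace with $O((d+\log n)\log d)$ rows, and the factor $\log d$ is necessary for general subspaces [18]. Our argument cannot afford this loss.

Free probability describes limiting eigenvalue distributions of randomly permuted matrices [2, 3]. It also gives limiting norms for Haar matrices [6] and for polynomials in random permutations [4]. Such limit theorems have additive error $o(1)$. For $m=o(n)$ and fixed penalties, the eigenvalue we seek tends to zero, so they do not determine even its order.

### 1.4 Contributions

In the periodic setting above, with uniformly permuted columns, we prove three results.

1. A random permutation embeds any mean-zero subspace with constant leverage scores with distortion of the Gaussian order (Theorem 1). No random signs or random rows are needed.
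2. We give a nonasymptotic formula for the smallest eigenvalue of $H$ on mean-zero images (Theorem 2). It yields the asymptotic condition number for $m=o(n)$ and fixed penalties, which is the same for every set of $m$ rows.
3. The formula supplies the shift for a Fourier preconditioner. For fixed $\mu/\beta$, accuracy and failure probability, problem (1) can then be solved in $O(n\log n\sqrt{\log(2n/m)})$ operations (Theorem 3).

## 2 Two Building Blocks

Throughout, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_{(k)}=(\mathbb E\|X\|^k)^{1/k}$, and $\mathbf 1$ for the all-ones vector.

### 2.1 Flat Projections under a Random Permutation

Call a nonzero orthogonal projection $R$ on $\mathbb R^n$ *flat* if $R\mathbf 1=0$ and its diagonal is constant. The diagonal value $p=\operatorname{rank}(R)/n$ is its *density*.

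**Theorem 1.** *Let $R_1,R_2$ be flat projections with densities $p_1,p_2$, and let $d$ be the smaller of their ranks. Let $P$ be a uniformly random permutation matrix. Then, for $1\le k\le\max\{2,\log d\}$,*
$$\big\|R_1(P^TR_2P-p_2I)R_1\big\|_{(k)}\le C\big(p_1+\sqrt{p_1p_2}\big). \tag{2}$$

If the ranks are $d\le m$, division by $p_2$ gives a distortion $O(\sqrt{d/m})$. When both projections average over blocks of equal size, (2) is a spectral gap bound for random biregular bipartite multigraphs, of the kind first proved for regular graphs in [8]. Theorem 1 needs no such combinatorial structure.

The proof is in Appendix A. It uses the trace method in the tradition of Broder and Shamir [5]. Centered alternating traces were used to control the angles between two projections by Kunisky [11]. We also adapt the idea of Mingo and Speicher [13] of writing a graph sum as a composition of operators. The additional point is an estimate that tracks rank and density separately.

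### 2.2 Functions of the Laplacian

Let $N\ge4$ be a power of two, $n=N^2$, and $\mathcal X=\mathbf 1^\perp$. On $\mathcal X$ the eigenvalues of $L$ are
$$\lambda(\xi)=4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2),\qquad \xi=2\pi z/N,\quad 0\ne z\in\mathbb Z^2\cap(-N/2,N/2]^2 .$$
List them as $\lambda_1\le\dots\le\lambda_{n-1}=8$. Then $\lambda_1=4\sin^2(\pi/N)\in[16/n,\,40/n]$. We need three elementary estimates:
$$\#\{j:\lambda_j\le t\}\le nt,\qquad \lambda_j\le Cj/n, \tag{3}$$
$$\frac1n\sum_{\lambda_j>\theta}\frac1{\lambda_j}=\frac1{4\pi}\log\frac1\theta+O(1)\qquad(1/n\le\theta\le3). \tag{4}$$
The first two follow by counting lattice points, since $16|z|^2/n\le\lambda(\xi)\le4\pi^2|z|^2/n$. For (4), use these inequalities together with $1/\lambda(\xi)=1/|\xi|^2+O(1)$ and $\sum_{0<|z|^2\le s}|z|^{-2}=\pi\log s+O(1)$ for $s\ge1/40$.

Every nonzero spectral projection of $L$ associated with positive eigenvalues is flat, because it commutes with translations. Theorem 1 therefore applies to all of them.

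## 3 Conditioning Results

### 3.1 Assumptions and Main Result

**Assumption 1** (Images). *The image is periodic and of size $N\times N$, where $N\ge4$ is a power of two and $n=N^2$.*

**Assumption 2** (Measurements). *$A=W_\Omega P$. The matrix $W_\Omega$ consists of any fixed $m$ nonconstant rows of the orthonormal Walsh–Hadamard matrix, with $1\le m\le n-2$, and $P$ is a uniformly random permutation matrix.*

Rows drawn at random independently of $P$ are covered by conditioning. Measuring the constant row as well only changes the eigenvalue of $H$ on $\mathbf 1$ from $0$ to $\mu$. We therefore regard $H$ as an operator on $\mathcal X$, and write $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$. Define
$$\delta=\frac mn,\qquad \ell=\max\Big\{2,\log\frac nm\Big\},\qquad u=\delta\Big(\frac1\mu+\frac{\ell}{4\pi\beta}\Big)^{-1}. \tag{5}$$

**Theorem 2.** *Under Assumptions 1–2, for all $\beta,\mu>0$,*
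$$\mathbb E\left|\frac{\lambda_{\min}(H)-\beta\lambda_1}{u}-1\right|\le C\left(\frac{\log\ell}{\ell}+\frac1{\sqrt m}\right). \tag{6}$$

The proofs of this theorem and its consequences are in Appendix B.

One can read $u$ as $m$ conductances spread evenly over $n$ pixels. Each consists of two resistors in series. One is $1/\mu$. The other is, to leading order, the resistance of the grid between a pixel and the circle of radius $\sqrt{n/m}$ around it.

### 3.2 The Condition Number and the Null Space

For $z>8$ let
$$\mathcal G(z)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\xi}{z-\lambda(\xi)} .$$
This function decreases strictly from $\infty$ to $0$. For $r>0$, let $\Lambda(r)>8$ be the solution of $r\,\mathcal G(\Lambda)=1$.

**Corollary 1.** *Under Assumptions 1–2, let $n\to\infty$ and $1\le m=o(n)$, with arbitrary row sets. If $\mu/\beta$ is fixed, then*
$$\kappa(H)=(1+o_{\mathbb P}(1))\,\frac{\Lambda(\mu/\beta)\,n}{4\pi\big(\pi+m/\log(n/m)\big)} . \tag{7}$$
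*For any deterministic sequence of penalties, the right side with $8$ in place of $\Lambda$ is a lower bound. This bound is attained when $\mu/\beta\to0$ and $(\mu/\beta)\log(n/m)\to\infty$.*

There is thus a transition at $m\asymp\log n$. Well below it, the measurements leave the smallest eigenvalue asymptotically unchanged. Well above it, the best condition number that the penalties can deliver is asymptotic to $\frac2\pi\frac nm\log\frac nm$.

**Corollary 2.** *Under Assumptions 1–2, if $n\to\infty$ and $1\le m=o(n)$, then*
$$\min_{0\ne x\in\mathcal X,\ Ax=0}\frac{\|Dx\|^2}{\|x\|^2}=(1+o_{\mathbb P}(1))\,\frac{4\pi}{n}\Big(\pi+\frac m{\log(n/m)}\Big).$$

**Remark 1.** The permutation cannot be dropped. Take $P=I$ and omit the Walsh function that equals $1$ on one half of the image and $-1$ on the other. Its Rayleigh quotient gives $\lambda_{\min}(H)\le8\beta/\sqrt n$, however large $m$ and $\mu$ are.

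**Remark 2.** The proofs of Theorem 2 and both corollaries use only that $W_\Omega$ has orthonormal rows orthogonal to $\mathbf 1$ and columns of equal norm. They apply to every such matrix.

## 4 Solving the Hard Block in Image Reconstruction

Theorem 2 suggests replacing the measurement term by the scalar $u$. The resulting matrix $H_0=\beta L+uI$ is inverted by two fast Fourier transforms.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Under Assumptions 1–2, for any $\beta,\mu>0$, with probability at least $1-\varepsilon$,*
$$\kappa\big(H_0^{-1/2}HH_0^{-1/2}\big)\le C_\varepsilon\big(1+\ell\mu/\beta\big)\quad\text{on }\mathcal X. \tag{8}$$

After $j$ steps of preconditioned conjugate gradients, the $H$-norm error is at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^j$ times its initial value, where $\kappa$ is the preconditioned condition number [17]. Each step here costs $O(n\log n)$. On the event (8), relative accuracy $\tau\in(0,1)$ in (1) therefore costs
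$$O_\varepsilon\Big(n\log n\,\sqrt{1+\ell\mu/\beta}\,\log(2/\tau)\Big)$$
arithmetic operations. The event does not depend on $c$, so it covers every $x$-subproblem in a run with fixed penalties.

For example, let $m=\sqrt n$ and fix $\mu/\beta$. The Hessian seen by the gradient steps of TVAL3 has condition number of order $\sqrt n\log n$. After preconditioning, the condition number is $O_\varepsilon(\log n)$.

## 5 Conclusions

We have quantified the uneven complexity behind TVAL3 for periodic images and column-permuted Walsh–Hadamard measurements. For fixed penalties and $m=o(n)$, the hard block has the asymptotic condition number (7) whichever rows are measured. A single scalar shift of the Laplacian, used as a preconditioner, removes all but a logarithmic factor of it.

The error in (6) decays slowly and we have not optimized its constant, so (7) should not be used as a numerical prediction at moderate sampling ratios. Our results concern the $x$-subproblem. They do not give a convergence rate for the outer multiplier iteration.

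## References

[1] B. Adcock, N. Dexter and Q. Xu, *Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging*, arXiv:2009.08555.

[2] G. W. Anderson and B. Farrell, *Asymptotically liberating sequences of random unitary matrices*, Adv. Math., vol. 255, 2014.

[3] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel and C. Male, *Large permutation invariant random matrices are asymptotically free over the diagonal*, arXiv:1805.07045.

[4] C. Bordenave and B. Collins, *Eigenvalues of random lifts and polynomials of random permutation matrices*, Ann. of Math., vol. 190, 2019.

[5] A. Broder and E. Shamir, *On the second eigenvalue of random regular graphs*, Proc. FOCS, 1987.

[6] B. Collins and C. Male, *The strong asymptotic freeness of Haar and deterministic matrices*, Ann. Sci. Éc. Norm. Supér., vol. 47, 2014.

[7] T. T. Do, L. Gan, N. H. Nguyen and T. D. Tran, *Fast and efficient compressive sensing using structurally random matrices*, IEEE Trans. Signal Process., vol. 60, 2012.

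[8] J. Friedman, J. Kahn and E. Szemerédi, *On the second eigenvalue in random regular graphs*, Proc. STOC, 1989.

[9] P. R. Halmos, *Two subspaces*, Trans. Amer. Math. Soc., vol. 144, 1969.

[10] A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, *Random sections of ellipsoids and the power of random information*, Trans. Amer. Math. Soc., vol. 374, 2021.

[11] D. Kunisky, *Generic MANOVA limit theorems for products of projections*, arXiv preprint, 2023.

[12] C. Li, W. Yin, H. Jiang and Y. Zhang, *An efficient augmented Lagrangian method with applications to total variation minimization*, Comput. Optim. Appl., vol. 56, 2013.

[13] J. A. Mingo and R. Speicher, *Sharp bounds for sums associated to graphs of matrices*, J. Funct. Anal., vol. 262, 2012.

[14] D. Needell and R. Ward, *Stable image reconstruction using total variation minimization*, SIAM J. Imaging Sci., vol. 6, 2013.

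[15] S. Ramani and J. A. Fessler, *A splitting-based iterative algorithm for accelerated statistical X-ray CT reconstruction*, IEEE Trans. Med. Imaging, vol. 31, 2012.

[16] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal., vol. 18, 1975.

[17] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.

[18] J. A. Tropp, *Improved analysis of the subsampled randomized Hadamard transform*, Adv. Adapt. Data Anal., vol. 3, 2011.

## Appendix A: Proof of Theorem 1

Let $R$ be a flat projection of rank $d$ and density $p=d/n$. Then
$$|R_{ij}|\le p,\qquad \sum_jR_{ij}=0,\qquad \sum_j|R_{ij}|^t\le p^{t-1}\quad(t\ge2), \tag{9}$$
where the last inequality uses $\sum_jR_{ij}^2=p$. For a multigraph $\Gamma=(V,E)$ define
$$S(\Gamma)=\sum_{i:V\to\{1,\dots,n\}}\ \prod_{\{a,b\}\in E}R_{i(a)i(b)} .$$
Let $S^{\rm inj}(\Gamma)$ be the same sum over injective maps. By (9), $S(\Gamma)=0$ if $\Gamma$ has a vertex of degree one, where loops count twice.

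The proof uses three lemmas. They bound $S$, then $S^{\rm inj}$, and then an expected trace.

**Lemma 1.** *If $\Gamma$ is connected, with $v$ vertices and $k$ edges (loops allowed), then*
$$|S(\Gamma)|\le p^{k-v}d^{\max\{1,\,3v/8\}}.$$

*Proof.* Each loop contributes exactly the factor $p$, so we may delete the loops. We may then assume that no vertex has degree one.

Order the vertices. Let $\chi$ be the number of vertices with no earlier neighbor plus the number with no later neighbor. We claim that
$$|S(\Gamma)|\le p^{k-v}d^{\chi/2}. \tag{10}$$
We prove this for every loopless graph, and allow each vertex $a$ to carry an additional weight $h_a(i(a))\in[-1,1]$.

Write $R_{ij}=g_i^Tg_j$ with $g_i\in\mathbb R^d$. Let $U_t$ be the matrix with columns $g_i^{\otimes t}$, so that $U_t^TU_t=(R_{ij}^t)_{ij}$. We have $\|U_1\|=1$, and the row sums in (9) give $\|U_t\|^2\le p^{t-1}$ for $t\ge2$. Also $\|U_0\|^2=n=dp^{-1}$.

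Attach a copy of $\mathbb R^d$ to each edge. To a vertex $a$ with $s$ edges to earlier vertices and $t$ edges to later ones, attach the operator $U_t\operatorname{diag}(h_a)U_s^T$. Its norm is at most $p^{(s+t)/2-1}$, multiplied by $\sqrt d$ for each of $s,t$ that is zero. Apply these operators in order, each acting as the identity on the edges that pass over its vertex. Expanding the composition gives exactly the weighted sum $S(\Gamma)$. Multiplying the norms proves (10).

If $v\le2$, then $\chi=2$ and the lemma follows. Let $v\ge3$, and let $q$ be the number of vertices with exactly one distinct neighbor. We apply (10) in two ways.

First, these $q$ vertices are pairwise nonadjacent. Summing out one of them, with $t\ge2$ edges, leaves a weight of modulus at most $p^{t-1}$ on its neighbor. The remaining graph is connected and has $v-q$ vertices. Hence (10) holds with $\chi$ replaced by $\max\{2,v-q\}$.

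Second, order the whole graph at random. A vertex with at least two distinct neighbors precedes or follows all of them with probability at most $2/3$. So some order has $\chi\le q+\frac23(v-q)$.

Since $\min\{v-q,\ q+\frac23(v-q)\}\le\frac34v$, the lemma follows. □

Call a vertex *branched* if its connected component has at least three vertices.

**Lemma 2.** *Let $\Gamma$ have $k$ edges and $v$ vertices, of which $b$ are branched. Suppose it has no loops and no isolated vertices. With $\eta=2kd^{-1/8}$,*
$$|S^{\rm inj}(\Gamma)|\le4^k\,p^{(k-v)_+}\,d^{v/2}\max_{b\le j\le2k}\eta^j .$$

*Proof.* For a permutation $\sigma$ of $V$, let $\Gamma/\sigma$ be obtained by identifying the vertices in each cycle of $\sigma$. The sum of the signs of the permutations that preserve a map $i$ is $1$ if $i$ is injective and $0$ otherwise. Hence
$$S^{\rm inj}(\Gamma)=\sum_\sigma\operatorname{sgn}(\sigma)\,S(\Gamma/\sigma).$$
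In a nonzero term all degrees are at least two, so $\Gamma/\sigma$ has at most $\min\{v,k\}$ vertices.

Each component of $\Gamma/\sigma$ is the image of some number $s\ge2$ of vertices of $\Gamma$. By Lemma 1, its power of $d$ is at most $s/2$ when $s=2$, and at most $s/2-s/8$ when $s\ge3$. Let $B\subset V$ be the preimage of the components with $s\ge3$. Then
$$|S(\Gamma/\sigma)|\le p^{(k-v)_+}d^{v/2-|B|/8}.$$

The set $B$ contains every branched vertex and is a union of components of $\Gamma$. So $b\le|B|\le2k$, and there are at most $2^k$ choices of $B$. The permutation $\sigma$ preserves $B$ and each two-vertex component outside $B$. Given $B$, there are therefore at most $2^k|B|!\le2^k(2k)^{|B|}$ choices of $\sigma$. Summing gives the bound. □

Now return to the setting of Theorem 1, where $d$ is the smaller rank. The matrices
$$K_1=R_1-p_1I,\qquad K_2=P^TR_2P-p_2I$$
have zero diagonal. It suffices to prove (2) when $k$ is the smallest even integer greater than $\log d$, and we fix this $k$.

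**Lemma 3.** $\ |\mathbb E\operatorname{tr}(K_1K_2)^k|\le C^k(p_1p_2)^{k/2}$.

*Proof.* Expand the trace as a sum over closed walks of length $2k$ whose steps alternate between colors 1 and 2. Group the walks by their *pattern*, that is, by which positions carry equal indices. Only patterns without loops contribute.

A pattern with $v$ vertices defines two graphs $\Gamma_1,\Gamma_2$ on those vertices, one for each color. Each graph has $k$ edges and no isolated vertex. A uniform permutation sends a fixed injection to a uniform injection, so the pattern contributes
$$\frac{S^{\rm inj}_{R_1}(\Gamma_1)\,S^{\rm inj}_{R_2}(\Gamma_2)}{n(n-1)\cdots(n-v+1)} .$$
The denominator is at least $(n/e)^v$, and $(k-v)_++v/2\ge k/2$. By Lemma 2, the contribution is at most
$$(16e^2)^k(p_1p_2)^{k/2}\prod_{c=1}^2\ \max_{b_c\le j\le2k}\eta^j \tag{11}$$
in modulus, where $b_c$ counts the branched vertices of $\Gamma_c$ and $\eta=2kd^{-1/8}$.

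Since $\log d<k\le\log d+2$, there is an absolute $d_0$ such that $\eta\le e^{-k/10}$ for $d\ge d_0$. If $d<d_0$, then $k$, $\eta$ and the number of patterns are bounded, and (11) proves the lemma. Assume from now on that $d\ge d_0$.

Suppose exactly $j$ vertices are branched in at least one color. Then the product in (11) is at most $e^{-jk/10}$. We claim that there are at most $(j+3)^{2k}$ such patterns.

Give the starting vertex the label $0$, and give the other branched vertices distinct labels from $\{1,\dots,j\}$. For each step record the label of its target, if it has one. Otherwise record "new" or "old", according to whether the target is visited for the first time.

To reconstruct the pattern, only a step marked "old" needs explanation. Let it go from $a$ to $a'$ in color $c$. Since $a'$ is unlabeled, its component in $\Gamma_c$ is $\{a,a'\}$. The walk has already entered and left $a'$, using both colors. So an edge of color $c$ between $a$ and $a'$ has already been traversed, and $a'$ is the unique neighbor of $a$ in that color. This determines $a'$ and proves the claim.

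Finally,
$$\sum_{j\ge0}(j+3)^{2k}e^{-jk/10}\le\Big(\sum_{j\ge0}(j+3)^2e^{-j/10}\Big)^k\le C^k. \qquad\square$$

*Proof of Theorem 1.* The norm in (2) is at most one, so we may assume $p_1\le1/2$. Put $\tilde R_2=P^TR_2P$.

By the principal angle decomposition [9], $\mathbb R^n$ is an orthogonal sum of lines and planes invariant under both $R_1$ and $\tilde R_2$. On each plane both projections have rank one, so there are at most $d$ planes. If $t$ is the squared cosine of the angle between the two ranges in such a plane, then $K_1K_2$ has there
$$\text{trace}=t-p_2-p_1(1-2p_2),\qquad \det=p_1(1-p_1)p_2(1-p_2).$$
Hence $K_1K_2$ has at most $2d$ nonreal eigenvalues, each of modulus at most $\sqrt{p_1p_2}$.

Let $\rho$ be the largest modulus of a real eigenvalue of $K_1K_2$. Since $k$ is even,
$$\rho^k\le\operatorname{tr}(K_1K_2)^k+2d\,(p_1p_2)^{k/2}.$$
Lemma 3 and $d\le e^k$ give $\|\rho\|_{(k)}\le C\sqrt{p_1p_2}$.

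Now let $t$ be any eigenvalue of $R_1\tilde R_2R_1$ on the range of $R_1$. If it comes from a plane, the trace formula gives $|t-p_2|\le p_1+2\max\{\rho,\sqrt{p_1p_2}\}$. If it comes from a line, then $(1-p_1)(t-p_2)$ is a real eigenvalue of $K_1K_2$, so $|t-p_2|\le2\rho$. This proves (2). □

## Appendix B: Proofs of Theorems 2 and 3

By scaling we take $\beta=1$. Write
$$r=\mu/\beta,\qquad w=\frac1r+\frac\ell{4\pi},\qquad u=\frac\delta w .$$
The first lemma applies Theorem 1 with the two projections in either order.

**Lemma 4.** *(a) If $R$ is a flat spectral projection of $L$ with density $p$, then*
$$\|R(A^TA-\delta I)R\|_{(2)}\le C\big(p+\sqrt{p\delta}\big).$$
*(b) Let $f\ge0$ be a function on $\{\lambda_j\}$, with $f(L)\mathbf 1=0$. Put $F=\max f$, $\bar f=\frac1n\sum_jf(\lambda_j)$ and $\nu(t)=\frac1n\#\{j:f(\lambda_j)>t\}$. Then*
$$\|Af(L)A^T-\bar fI\|_{(2)}\le C\int_0^F\big(\delta+\sqrt{\delta\nu(t)}\big)\,dt\le C\Big(\delta F+\sqrt{\delta F\bar f}\Big).$$

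*Proof.* The projection $Q=W_\Omega^TW_\Omega$ is flat with density $\delta$. Part (a) is Theorem 1 for the pair $(R,Q)$. For the pair $(Q,R)$ and the permutation $P^T$, the theorem gives
$$\|ARA^T-pI\|_{(2)}\le C\big(\delta+\sqrt{p\delta}\big).$$
Now $f(L)=\int_0^FR_t\,dt$, where $R_t$ is the spectral projection onto $\{f>t\}$ and has density $\nu(t)$. Also $\int_0^F\nu=\bar f$. The Minkowski and Cauchy–Schwarz inequalities give (b). □

On $\mathcal X$ put $M=L-\lambda_1I\succeq0$. Let $V$ and $V'$ be the spectral subspaces where $M\le\delta$ and $M>\delta$, respectively. Let $G$ equal $M^{-1}$ on $V'$ and zero on its orthogonal complement. Define
$$B=r^{-1}I+AGA^T,\qquad Z=\|B-wI\| .$$
The next lemma shows that, seen through $A$, the high frequencies act as a scalar.

**Lemma 5.** $\ \mathbb EZ^2\le C$.

*Proof.* Write $G=f(L)$, so that $F\le1/\delta$. Since $\lambda_1\le40\delta$, (3) gives $\nu(t)\le\lambda_1+1/t\le41/t$ for $t\le1/\delta$. The integral in Lemma 4(b) is therefore $O(1)$.

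It remains to show that $\bar f=\ell/(4\pi)+O(1)$. Put $\theta=\lambda_1+\delta$, which lies in $[\delta,41\delta]$ and is at most $3$. For $\lambda>\theta$,
$$0\le\frac1{\lambda-\lambda_1}-\frac1\lambda\le\frac{41\lambda_1}{\lambda^2}.$$
By (3), $\frac1n\sum_{\lambda_j>\theta}\lambda_j^{-2}\le2/\theta$. Hence $\bar f$ differs from the sum in (4) by $O(1)$, as required. □

For the low frequencies we work scale by scale. Put
$$J=\big\lceil\log_2\min\{\ell,\sqrt m\}\big\rceil,\qquad t_j=4^{j-J}\delta\quad(0\le j\le J).$$
Let $V_j\subset\mathcal X$ be the spectral subspace where $M\le t_j$, so that $V_J=V$. Let $\Delta_j$ be the norm of the compression of $A^TA-\delta I$ to $V_j$.

Since $t_j\ge1/(4n)$, (3) gives $\dim V_j\le n(t_j+\lambda_1)\le Cnt_j$. Lemma 4(a) and $t_j\le\delta$ now give
$$\|\Delta_j\|_{(2)}\le C\sqrt{\delta t_j},\qquad \|\Delta_0\|_{(2)}\le C\delta\big(\ell^{-1}+m^{-1/2}\big). \tag{12}$$

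**Lemma 6.** *There is a random variable $Y\ge0$ with $\mathbb EY\le C(\ell^{-1}\log\ell+m^{-1/2})$ such that*
$$x^TMx+\|Ax\|^2/w\ge u(1-Y)\|x\|^2\qquad\text{for all }x\in V.$$

*Proof.* Let $\|x\|=1$. Decompose $x=x_0+\dots+x_J$, with $x_0\in V_0$ and $x_j\in V_j\cap V_{j-1}^\perp$. Telescoping the quadratic form over the partial sums gives
$$\big|\|Ax\|^2-\delta\big|\le\Delta_0+2\sum_{j=1}^J\Delta_j\|x_j\| .$$
For $j\ge1$,
$$\frac2w\Delta_j\|x_j\|\le t_{j-1}\|x_j\|^2+\frac{\Delta_j^2}{w^2t_{j-1}} .$$
Also $\sum_{j\ge1}t_{j-1}\|x_j\|^2\le x^TMx$. The asserted inequality therefore holds with
$$Y=\frac{\Delta_0}\delta+\frac1w\sum_{j=1}^J\frac{\Delta_j^2}{\delta\,t_{j-1}} .$$
Its mean is bounded by (12), since $J\le C\log\ell$ and $w\ge\ell/(4\pi)$. □

*Proof of Theorem 2.* The number $\gamma=\lambda_{\min}(H)-\lambda_1\ge0$ is the minimum of
$$\mathcal E(z)=z^TMz+r\|Az\|^2$$
over unit vectors $z\in\mathcal X$. For $x\in V$,
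$$\min_{x'\in V'}\mathcal E(x+x')=x^TMx+(Ax)^TB^{-1}Ax, \tag{13}$$
and the minimizer is $x'=-GA^TB^{-1}Ax$.

*Lower bound.* Suppose first that $w>1$, and let $x\in V$, $x'\in V'$. Since $\mathcal E(x+x')\ge\delta\|x'\|^2$, a fraction $1/w$ of the energy is at least $u\|x'\|^2$. Apply (13), the inequality $B\preceq(w+Z)I$ and Lemma 6 to the remaining fraction:
$$\begin{aligned}
\mathcal E(x+x')&\ge u\|x'\|^2+\Big(1-\frac1w\Big)\frac w{w+Z}\Big(x^TMx+\frac{\|Ax\|^2}w\Big)\\
&\ge u\Big(1-\frac1w\Big)\frac w{w+Z}(1-Y)_+\,\|x+x'\|^2 .
\end{aligned}$$
It follows that
$$(1-\gamma/u)_+\le(1+Z)/w+Y. \tag{14}$$
This also holds for $w\le1$, because the right side is then at least one.

*Upper bound.* Take a unit vector $x\in\ker M\subset V_0$, and let $x'$ be the minimizer in (13). Then $\|x+x'\|\ge1$. On the event $Z\le w/2$ we get $\gamma\le(\delta+\Delta_0)/(w-Z)$, and hence
$$(\gamma/u-1)_+\le2Z/w+2\Delta_0/\delta. \tag{15}$$

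For the complementary event, note that the span of the first $m+1$ eigenvectors of $L$ in $\mathcal X$ always meets $\ker A$ nontrivially. By (3), $\gamma\le\lambda_{m+1}\le C\delta=Cwu$. Lemma 5 then gives
$$\mathbb E\big[(\gamma/u)\,1_{\{Z>w/2\}}\big]\le Cw\,\mathbb P(Z>w/2)\le C/w. \tag{16}$$

Take expectations in (14) and (15), and add (16). Lemmas 5 and 6, estimate (12) and $w\ge\ell/(4\pi)$ yield (6). □

*Proof of Corollaries 1 and 2.* Here $\ell\to\infty$. Put $s=\frac{4\pi}n(\pi+m/\ell)$. We have $u\le4\pi\delta/\ell$ and $\sqrt m/\ell\le\ell^{-1/2}(1+m/\ell)$. Theorem 2 therefore gives
$$\mathbb E|\lambda_{\min}(H)-\lambda_1-u|=o(s)\quad\text{uniformly in }r. \tag{17}$$
Since $\lambda_1\sim4\pi^2/n$, we have $\lambda_1+u\le(1+o(1))s$, with asymptotic equality whenever $r\ell\to\infty$.

For each fixed $n$ and $P$, as $r\to\infty$, $\lambda_{\min}(H)$ increases to the minimum in Corollary 2. There are finitely many permutations, so (17) passes to this limit. This proves Corollary 2.

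The assertions of Corollary 1 about varying penalties follow from (17) and $8\le\lambda_{\max}(H)\le8+r$.

Finally, fix $r$ and $z>8$. The inequality $\lambda_{\max}(H)<z$ is equivalent to $r\|A(zI-L)^{-1}A^T\|<1$. Apply Lemma 4(b) with $f(\lambda)=1/(z-\lambda)$. Since $\delta\to0$ and the Riemann sums $\bar f$ converge to $\mathcal G(z)$, the norm $\|A(zI-L)^{-1}A^T\|$ converges to $\mathcal G(z)$ in probability. Taking $z$ on either side of $\Lambda(r)$ shows that $\lambda_{\max}(H)\to\Lambda(r)$ in probability. Together with (17), this proves (7). □

*Proof of Theorem 3.* We first show that $\lambda_{\min}(H)\ge c_\varepsilon u$ with probability at least $1-\varepsilon/2$, for some $c_\varepsilon>0$.

By (6) and Markov's inequality, there are integers $m_0,\ell_0\ge2$, depending only on $\varepsilon$, such that this holds with constant $1/2$ whenever $m\ge m_0$ and $\log(n/m)\ge\ell_0$. In general, put $m'=\min\{m,\lfloor ne^{-\ell_0}\rfloor\}$ and consider two cases.

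- If $m'<m_0$, then $m\le m_0e^{\ell_0}$. Hence $u\le2\pi m/n\le C_\varepsilon\lambda_1\le C_\varepsilon\lambda_{\min}(H)$.
- If $m'\ge m_0$, keep only $m'$ of the rows. This decreases $H$ in the semidefinite order and changes $u$ by at most a factor depending on $\ell_0$. The preceding bound applies to the smaller row set.

Since also $H\succeq L$, on this event
$$H\succeq\frac{c_\varepsilon}{1+c_\varepsilon}H_0 .$$

For the other direction,
$$H\preceq\big(1+r\|AH_0^{-1}A^T\|\big)H_0 .$$
Apply Lemma 4(b) with $f(\lambda)=1/(\lambda+u)$. Here $\delta F\le w$. Splitting the sum for $\bar f$ at $\lambda=\delta$ and using (3) and (4) gives
$$\bar f\le\frac\delta u+\frac\ell{4\pi}+O(1)\le Cw .$$
Thus $\mathbb E\|AH_0^{-1}A^T\|\le Cw$. Since $rw=1+r\ell/(4\pi)$, Markov's inequality gives $H\preceq C_\varepsilon(1+r\ell)H_0$ with probability at least $1-\varepsilon/2$. The two bounds together prove (8). □
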